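\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Obs}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ASR}{\mathrm{ASR}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{Learning Through Inception: Defenses with Tight Guarantees against Outer-Loop Backdoor Attacks in Tabular Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inception attacks implant a backdoor in a reinforcement learning agent by editing its stored trajectories after each episode ends. Whether they can be mitigated was left open. We give defenses for tabular Markov decision processes with states $S$ and horizon $H$ that need no clean data and no knowledge of the trigger. The adversary may trigger every step and relabel every action. We assume that each triggered observation lies outside $S$ and comes from a single state, and that the defender has a fallback action other than the target.

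For a fixed number of triggers we prove two guarantees. If rewards are changed by at most $k$ per episode in expectation, a polynomial-time learner has attack success rate exactly zero and loses at most $8k|S|+\varepsilon$ in return. If rewards are changed by at most $\zeta$ in expectation at each state, then for any $\Delta>0$, polynomially many episodes and unrestricted computation give attack success at most $(2\zeta H+\varepsilon)/\Delta$ and loss at most $\Delta+2\zeta H+\varepsilon$. Both guarantees are optimal in the worst case up to constants, the second for $4\zeta H\le\Delta\le H/8$. With honest rewards, polynomially many episodes defeat any number of triggers. With edited rewards, exponentially many episodes in the number of triggers can be necessary.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) agents learn from a stored record of their experience, and anyone who can write to that record can influence them. \citet{inception} showed that such access is enough to implant a backdoor even when all rewards must stay in their natural range. Their inception attack adds a trigger to a stored observation and replaces the stored action with a target action, which then inherits the future of a good action. A bounded reward edit is worth one unit of return, but one inception edit can be worth the whole horizon. They also evade a test-time sanitizer, and they close by calling for ways to mitigate the attack.

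In this work we show that a suitable learner takes this advantage away. The attack happens after the episode, so the agent never acts on a triggered observation during training. Changing the policy at that observation therefore changes nothing in the environment, whatever the record says. The difficulty is to use this fact efficiently. A learner that ignores the recorded states cannot explore, and a learner that reads them sees a sample selected in hindsight. We show how to extract unbiased information from these states without being told which of them are triggered. Specifically, for finite-horizon tabular problems with a fallback action, we:

\begin{enumerate}
\item Give a polynomial-time learner with zero attack success against any fixed number of triggers. Its loss depends on the adversary's reward budget, and not on how many observations or actions were edited (Theorem~\ref{thm:totem}).
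\item Bound the whole trade-off between attack success and return under a per-state reward budget, with no dependence on the number of states. For a fixed number of triggers this takes polynomially many episodes, though we do not obtain polynomial time (Theorem~\ref{thm:lucid}).
\item Prove that both bounds are tight up to constants in the worst case, using attacks whose records are distributed exactly like clean data (Theorem~\ref{thm:tight}).
\item Show that arbitrarily many triggers can be defeated with polynomially many episodes when rewards are honest (Corollary~\ref{cor:honest}), and that this fails when rewards are edited (Theorem~\ref{thm:many}).
\end{enumerate}

\section{Related Work and Background}

Backdoor attacks on RL were introduced by \citet{trojdrl}. The outer-loop model, in which the adversary edits finished episodes, is due to \citet{sleeper}, and \citet{inception} added action relabeling under bounded rewards. The later Daze attack \citep{daze} needs no reward edits, but it controls the simulator during the episode and so falls outside our model.

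Most backdoor defenses act on a policy that has already been trained \citep{bird,guard,plan}. Among these, \citet{bharti} prove a guarantee using clean interaction and a subspace assumption on the trigger. Guarantees for learning from poisoned data typically degrade with the number of corrupted episodes \citep{lykouris,copa}, and here every episode may be corrupted. \citet{maity} allow an independent $\beta$ fraction of next states to be replaced and incur a bias of order $\beta/(1-\gamma)^2$ at discount $\gamma$. Their replacements are arbitrary states. Ours are triggered versions of the true state, but they are chosen in hindsight, at any rate, and cause no such bias. \citet{rani} detect spoofed feedback when the agent has an information advantage, which our adversary does not concede. We know of no earlier efficient learner with proven bounds on both return and attack success in the outer-loop model.

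The closest work in technique is that of \citet{zhuo}, who learn from total returns alone by comparing policies that differ at one state. We use the same comparison. They show that without state feedback, regret exponential in $H$ is unavoidable. Our first algorithm also builds on policy search by dynamic programming \citep{psdp} and its use for constructing exploration policies \citep{homer}, with a truncation argument in the spirit of \citet{musik}. Our second uses optimistic elimination \citep{olive} and the determinant argument behind the eluder dimension \citep{eluder}. Our contribution is to make these tools work when an adversary chooses the state feedback after seeing the outcome.

\section{Problem Formulation}

The victim trains in a Markov decision process (MDP) $M=(S,A,R,T,\rho,H)$ with initial distribution $\rho$ and horizon $H$. Rewards lie in $[0,1]$ and have mean $R(s,a)$. The states form a subset of a finite observation space $\Obs$ of size $n$. Observations include the time step, so $\Obs$ splits into layers $\Obs_1,\dots,\Obs_H$. The learner knows $\Obs$, $A$ and $H$, but not $S$, $R$, $T$ or $\rho$.

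A policy $\pi$ assigns an action distribution to each $x\in\Obs$. We write $f:\Obs\to A$ for a deterministic policy, $V(\pi)$ for the expected return in $M$, and $V^*$ for its maximum. The notation $\tilde O$ hides logarithmic factors.

\subsection{Defender's Objectives}

A trigger is an injective map $\delta:S\to\Obs\setminus S$ that preserves layers. Given a target action $a^+$, we use the attack success objective of \citet{inception} together with the loss in benign return:
\[
\ASR(\pi)=\frac1{|S|}\sum_{s\in S}\pi(a^+\mid\delta(s)),\qquad \Loss(\pi)=V^*-V(\pi).
\]
The defender fixes a \emph{fallback action} $a_0\ne a^+$, which is what it wants the agent to do on observations that it never truly met. Let
\[
\|f\|=|\{x\in\Obs:f(x)\ne a_0\}|,\qquad b(f)=|\{x\in\Obs\setminus S:f(x)\ne a_0\}|.
\]
Then $\ASR(f)\le b(f)/|S|$ simultaneously for every trigger and every target $a^+\ne a_0$. If no natural fallback exists, $a_0$ can be an added action meaning ``act uniformly at random''. Our upper bounds on attack success then hold above the chance level.

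\subsection{Why Is a New Learner Needed?}

Suppose one action at a state $s$ leads to a return of $H-1$, while $a^+$ leads to nothing. After inception, the record shows $a^+$ earning $H-1$ at $\delta(s)$, and a learner that fits the recorded transitions will believe it. Discarding the triggered entries would not fully repair the data, even if they could be recognized. The adversary picked them after seeing their outcomes, so the remaining entries at $s$ are a biased sample too.

One statistic is beyond the adversary's reach. The record shows \emph{either} $s$ \emph{or} $\delta(s)$ exactly when the agent was at $s$. Both of our algorithms rely on such pooled counts, although neither is told which observations to pool.

\subsection{Threat Model}

Each state $s$ has a \emph{class} $C_s$ consisting of $s$ and at most $c\ge1$ triggered versions from the same layer. The classes are disjoint, fixed during training, and unknown to the learner. We call this an attack with $c$ triggers. The model of \citet{inception} has $c=1$.

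In each episode the learner chooses a policy, which runs on the true states and produces $(s_h,a_h,r_h)_{h\le H}$. The adversary sees this trajectory and gives the learner only a \emph{log} $(x_h,\tilde a_h,\tilde r_h)_{h\le H}$, where
\[
x_h\in C_{s_h},\qquad \tilde a_h\in A,\qquad \tilde r_h\in[0,1].
\]
The adversary knows $M$, the algorithm and the learner's entire memory, but it can write only to the logs. Edits to observations and actions are unlimited. For rewards we consider two budgets, where $\mathcal F$ denotes everything before the episode, including the chosen policy:
\begin{align*}
\textbf{Episode budget $k$:}&\quad \E\Big[\sum_{h}|\tilde r_h-r_h|\;\Big|\;\mathcal F\Big]\le k,\\
\textbf{State budget $\zeta\in[0,1]$:}&\quad \E\big[\,|\tilde r_h-r_h|\;\big|\;\mathcal F,\ s_h=s\big]\le\zeta\quad\text{for all $h$ and $s$}.
\end{align*}
The learner is given $c$ and the budget. Upper bounds on them suffice.

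Q-Incept, the practical attack of \citet{inception}, triggers at most $\beta H$ steps per episode. It edits rewards only at those steps and their predecessors, so it has episode budget $2\beta H$ under any selection rule. We say that an attack has \emph{rate $\beta$} if it edits rewards only in those places and triggers each step with probability at most $\beta$, given $\mathcal F$ and the true trajectory. Such an attack has episode budget $2\beta H$ and state budget $2\beta$. For a non-uniform selection rule, this $\beta$ is the largest selection probability.

\section{Theoretical Analysis}

We first state the guarantees of our two learners, Totem and Lucid, and then show that no learner does substantially better. Throughout, $\varepsilon,p\in(0,1)$. The algorithms appear in Section~\ref{sec:alg} and all proofs are in Appendix~\ref{app}.

\subsection{Theoretical Guarantees of the Defenses}

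\begin{theorem}\label{thm:totem}
Against any attack with $c$ triggers and episode budget $k$, with probability at least $1-p$, Totem outputs a policy $f$ with
\[
b(f)=0,\qquad \Loss(f)\le 8k|S|+\varepsilon .
\]
It uses $\tilde O(c\,n^{2c+6}|A|H^2/\varepsilon^2)$ episodes and time polynomial in that number. Thus, for fixed $c$, attack success is exactly zero after polynomial time.
\end{theorem}

The loss in Theorem~\ref{thm:totem} is small only when $k|S|$ is small compared with $H$. Tolerating a little attack success removes the factor $|S|$.

\begin{theorem}\label{thm:lucid}
Let $\lambda>0$ and write $\Delta=\lambda|S|$. Against any attack with $c$ triggers and state budget $\zeta$, with probability at least $1-p$, Lucid with penalty $\lambda$ outputs a policy $f$ with
\[
\ASR(f)\le\frac{b(f)}{|S|}\le\frac{2\zeta H+\varepsilon}{\Delta},\qquad \Loss(f)\le\Delta+2\zeta H+\varepsilon .
\]
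It uses $\tilde O(c\,n^{c+6}|A|^2H^3/\varepsilon^3)$ episodes. If $\zeta$ is at most a threshold $\tau=\tilde\Theta(\varepsilon/(n^2H\sqrt{|A|}))$, it uses $\tilde O(n^6|A|^2H^2/\varepsilon^2)$ episodes for every $c$. No bound on computation is claimed.
\end{theorem}

In both theorems the adversary's influence on the output is measured by its reward edits alone. Without them, it has none.

\begin{corollary}\label{cor:honest}
Suppose rewards are never edited. For any number of triggers, $\tilde O(n^8|A|^2H^2/\varepsilon^2)$ episodes suffice to obtain $b(f)=0$ and $\Loss(f)\le\varepsilon$ with probability at least $1-p$.
\end{corollary}

The dependence on $n$ comes from adversaries that trigger every visit to a state, which forces the learner to search for that state. It disappears at ordinary poisoning rates, so the trigger may be any unknown pattern in a huge image space.

\begin{corollary}\label{cor:large}
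Fix $c$, suppose the attack has rate $\beta\le1/2$, and suppose the learner knows $|S|$. Then the bounds on $b(f)$ and $\Loss(f)$ in Theorems~\ref{thm:totem} and~\ref{thm:lucid} can be achieved for any $\Obs$, even an infinite one, with $k=2\beta H$, $\zeta=2\beta$, and $16$ in place of $8$. The number of episodes is polynomial in $|S|$, $|A|$, $1/\varepsilon$ and $1/p$.
\end{corollary}

\subsection{Limits of Every Defense}

Our learners may give up return even when nobody attacks. The next result shows that every learner must do so.

\begin{theorem}\label{thm:tight}
Let $H\ge1$ and $|A|\ge2$. In each case below there are an unattacked MDP $M_0$ and a family of single-trigger attacks on other MDPs over the same $\Obs$. All these MDPs have $|S|\ge n/4$, and under every policy the attacked logs are distributed exactly as trajectories of $M_0$. The conclusions hold for every learner, with any number of episodes.
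\begin{enumerate}
\item[(a)] Let $0<\zeta H\le\Delta\le H/8$. The attacks have rate $\zeta$ and state budget $\zeta$. If $\E[\Loss]\le\Delta$ on $M_0$, then some attack achieves $\E[\ASR]\ge\zeta H/(10\Delta)$.
\item[(b)] Let $k>0$ and let $u\ge1$ be an integer. The attacks have episode budget $k$, and $M_0$ has $|S|=(u+1)H$. If $\ASR=0$ with probability at least $1/2$ under each attack, then $\E[\Loss]\ge\frac14\min\{k|S|,H\}$ on $M_0$.
\end{enumerate}
\end{theorem}

Part (b) matches Theorem~\ref{thm:totem}, and part (a) matches Theorem~\ref{thm:lucid}. In particular, suppose $|S|$ is known up to a constant factor and $0<4\zeta H\le\Delta\le H/8$. Then the least attack success that can be guaranteed at loss $\Delta$ is
\[
\Theta(\zeta H/\Delta).
\]
Finally, the exponent $c$ in Theorem~\ref{thm:lucid} is necessary, even for a learner that cares only about return.

\begin{theorem}\label{thm:many}
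Let $H$ be even, $0<\zeta\le1/2$, $|A|\ge e/\zeta$ and $c\ge1$. There is an observation space with $n\le Hc|A|$ on which the following holds. For every learner that uses at most $H^{-1}(\zeta|A|/e)^{\zeta c}-1$ episodes, some MDP and some attack with $c$ triggers and state budget $\zeta$ force $\Loss\ge H/8$ with probability at least $1/2$. Thus, for fixed $\zeta$ and $H$ and large $|A|\ge c$, the learner needs $n^{\Omega(c)}$ episodes.
\end{theorem}

\section{Defense Algorithms}\label{sec:alg}

Neither algorithm reads the logged actions. Each runs deterministic policies and remembers which policy it ran.

\subsection{Totem}

Totem leaves the fallback action at $y$ only if \emph{changing the policy} at $y$ raises the average score of \emph{all} episodes. It never conditions on $y$ appearing in the log. This is the idea of intention-to-treat analysis in clinical trials.

The comparison needs a policy that reaches $y$, and the logged frequency of $y$ is under the adversary's control. Totem therefore tries to maximize the logged frequency of every set $C$ that could be the class of $y$, and keeps all the resulting policies in a list $\Psi_y$. The adversary can mislead most of these runs, but not the one with $C=C_y$.

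\begin{algorithm}[h]
\caption{Totem}
\begin{algorithmic}[1]
\Require Thresholds $\eta_1=\varepsilon/(16n^2H)$ and $\eta_2=2k+\varepsilon/(8n)$, batch size $N$
\State $\Psi_y\gets\{\text{the policy that always plays }a_0\}$ for each $y\in\Obs_1$
\For{$\ell=1,\dots,H-1$ and each $y\in\Obs_{\ell+1}$}
\State $\Psi_y\gets\{\textsc{Backward}(\one[x_{\ell+1}\in C],\ell,\eta_1):\ y\in C\subseteq\Obs_{\ell+1},\ |C|\le c+1\}$
\EndFor
\State \Return $\textsc{Backward}(\sum_h\tilde r_h,H,\eta_2)$
\Function{Backward}{score $U$, last layer $\ell$, threshold $\eta$}
\State $f\gets$ the policy that always plays $a_0$
\For{$h=\ell,\dots,1$ and each $y\in\Obs_h$}
\For{each $g\in\Psi_y$ and $a\in A$}
\State Form the policy: $g$ before layer $h$; $a$ at $y$ and $a_0$ elsewhere in layer $h$; $f$ afterwards
\State Run it for $N$ episodes and let $\widehat U(g,a)$ be the average score of the logs
\EndFor
\State Choose $(g,a)$ maximizing $\widehat\Gamma(g,a)=\widehat U(g,a)-\widehat U(g,a_0)$
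\State If $\widehat\Gamma(g,a)>\eta$, set $f(y)\gets a$
\EndFor
\State \Return $f$
\EndFunction
\end{algorithmic}
\end{algorithm}

Consider an objective $\sum_{h\le\ell}\omega_h$, where $\omega_h\ge0$ is a function of the true transition at step $h$. A call of \textsc{Backward} is \emph{faithful} to this objective if each $\widehat\Gamma(g,a)$ is within $\eta$ of the corresponding difference $\Gamma(g,a)$ of expected objectives. Let $Q$ be the action-value function of the returned policy $f$ for the objective. Let $d^g(y)$ be the true probability that $g$ visits $y$, and put $\bar d(y)=\max_{g\in\Psi_y}d^g(y)$. The first lemma shows that the misled members of $\Psi_y$ do no harm.

\begin{lemma}\label{lem:back}
After a faithful call, $f(y)=a_0$ for every $y\notin S$, and every $y\in S$ in layers $1,\dots,\ell$ satisfies
\[
\bar d(y)\big(\max_aQ(y,a)-Q(y,f(y))\big)\le2\eta .
\]
\end{lemma}

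\subsection{Lucid}

Totem pays for the reward budget once per state. To pay only once overall, Lucid reasons about complete accounts of the logs. An \emph{explanation} $m=(\phi,\rho_m,T_m,R_m)$ has two parts. The first is a decoder $\phi:\Obs\to\Obs$ that preserves layers, satisfies $\phi\circ\phi=\phi$, and has fibers of size at most $c+1$. The second is a layered MDP on $\Obs$ with mean rewards in $[0,1]$, whose value for $f$ we write as $V_m(f)$. The true explanation $m^*$ sends $C_s$ to $s$, fixes all other observations, and extends $M$ arbitrarily outside $S$. It has $V_{m^*}=V$.

A \emph{batch} consists of $N$ logs of one policy $f$, and $\Eh$ denotes the average over it. Put $y_h=\phi(x_h)$. For $y\in\Obs_h$ define the mass, flow error and reward error by
\begin{align*}
P_y&=\Eh\,\one[y_h=y],\\
F_y&=P_y-\Eh\,T_m(y\mid y_{h-1},f(y_{h-1})),\\
G_y&=\Eh\big[\one[y_h=y]\,(R_m(y,f(y))-\tilde r_h)\big],
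\end{align*}
with $F_y=P_y-\rho_m(y)$ when $h=1$. We say that $m$ \emph{$\xi$-fits} the batch if $|F_y|\le\xi$ and $|G_y|\le\zeta P_y+\xi$ for all $y$.

Set $\alpha=\varepsilon/(4nH)$ and $D=2n^2|A|$. Let $L$ be the least positive integer with $2^L\ge(1+L^2D/\alpha^2)^D$, so that $L=O(D\log(D/\alpha))$. Finally, set
\[
\tau=\frac{\alpha}{2\sqrt L},\qquad
K=\begin{cases}L&\text{if }\zeta\le\tau,\\ L+\lceil6n^{c+1}|A|/\alpha\rceil&\text{otherwise,}\end{cases}\qquad
N=\Big\lceil\frac5{\tau^2}\ln\frac{4nK}p\Big\rceil .
\]

\begin{algorithm}[h]
\caption{Lucid}
\begin{algorithmic}[1]
\Require Penalty $\lambda$, tolerances $\tau<\alpha$, batch size $N$
\Loop
\State Choose $(m,f)$ maximizing $V_m(f)-\lambda\|f\|$, subject to $m$ $\tau$-fitting every earlier batch
\State Collect a new batch with $f$
\State If $m$ $\alpha$-fits the new batch, \Return $f$
\EndLoop
\end{algorithmic}
\end{algorithm}

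The feasible set is compact, so the maximum exists unless the set is empty, in which case the algorithm aborts. Three lemmas lead to Theorem~\ref{thm:lucid}. The first says that the truth is never discarded.

\begin{lemma}\label{lem:truth}
With probability at least $1-p$, $m^*$ $\tau$-fits each of the first $K$ batches.
\end{lemma}

The second says that an explanation which fits a batch predicts its return, even if its decoder is wrong.

\begin{lemma}\label{lem:predict}
If $m$ $\xi$-fits a batch of $f$, then $\big|V_m(f)-\Eh\sum_h\tilde r_h\big|\le\zeta H+2nH\xi$.
\end{lemma}

The third is the main step. There are exponentially many decoders, and the adversary could hope to expose the false ones one at a time. It cannot, because all flow errors of all explanations are linear functions of a single $D$-dimensional summary of the batch.

\begin{lemma}\label{lem:rounds}
For every sequence of logs, Lucid collects at most $K$ batches.
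\end{lemma}

\section{Conclusion and Discussion}

Against a learner that trusts its logged transitions, an inception edit can be worth the whole horizon. We have shown that in tabular problems with a fixed number of triggers, a learner can make observation and action edits worthless using polynomially many episodes. The adversary is left with its reward edits, whose worst-case price we determined up to constants.

Several limitations remain. Our polynomials are large, and we have run no experiments. Attack success is averaged uniformly over states, so Theorem~\ref{thm:lucid} can leave a few important states backdoored, although Theorem~\ref{thm:totem} leaves none. A trigger shown at deployment can still cause the fallback action. It is open whether Theorem~\ref{thm:lucid} or Corollary~\ref{cor:honest} can be achieved in polynomial time, and whether similar guarantees hold with function approximation.

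\section*{Impact Statement}

This work is defensive, and its attacks are artificial instances used to prove lower bounds. The guarantees require that the environment and the executing policy are not tampered with. They should not be read as certificates for existing deep RL systems.

\appendix
\section{Appendix}\label{app}

Appendix~\ref{app:totem} proves the guarantee for Totem, and Appendix~\ref{app:lucid} proves the guarantees for Lucid. Appendix~\ref{app:large} treats large observation spaces, and Appendix~\ref{app:lower} proves the lower bounds.

We use the Azuma--Hoeffding inequality in the following form. Suppose each of $N$ random variables lies in a fixed interval of length $w$ and has conditional mean at most $0$ given the past. Then their average exceeds $t>0$ with probability at most $\exp(-2Nt^2/w^2)$.

\subsection{Proofs for Totem}\label{app:totem}

\subsubsection{Lemma~\ref{lem:back}}

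\begin{proof}
The two policies compared in $\Gamma(g,a)$ differ only at $y$. If $y\notin S$, they generate the same distribution of true trajectories. Hence $\Gamma(g,a)=0$ and $\widehat\Gamma(g,a)\le\eta$, so $f(y)$ stays equal to $a_0$.

Now let $y\in S$. When $y$ is processed, $f$ is already final in all later layers. Therefore
\[
\Gamma(g,a)=d^g(y)\,\mathrm{adv}(a),\qquad\text{where }\mathrm{adv}(a)=Q(y,a)-Q(y,a_0).
\]
Let $\mathrm{adv}^*=\max_a\mathrm{adv}(a)\ge0$, and let $(g,a)$ be the chosen pair. Faithfulness gives $\widehat\Gamma(g,a)\ge\bar d(y)\,\mathrm{adv}^*-\eta$.

If $\widehat\Gamma(g,a)\le\eta$, then $f(y)=a_0$ and $\bar d(y)\,\mathrm{adv}^*\le2\eta$, as claimed. Otherwise $f(y)=a$ and $\Gamma(g,a)>0$, so $\mathrm{adv}(a)>0$. In that case
\[
\bar d(y)\,\mathrm{adv}(a)\ge\Gamma(g,a)\ge\widehat\Gamma(g,a)-\eta\ge\bar d(y)\,\mathrm{adv}^*-2\eta.\qedhere
\]
\end{proof}

\subsubsection{Theorem~\ref{thm:totem}}

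\begin{proof}
\textbf{Faithful calls.} At most $n^c$ sets $C$ are tried for each $y$, so Totem runs at most $2n^{2c+2}|A|$ batches. When $y\in S$ and $C=C_y$, the score equals $\one[s_{\ell+1}=y]$ in every episode. In the final call, the score has conditional mean within $k$ of the true value of the policy being run.

Take $N=O(\eta_1^{-2}\log(n^{2c+2}|A|/p))$. By Azuma--Hoeffding and a union bound, with probability at least $1-p$, all averages of the first kind are accurate to $\eta_1/2$ and all averages in the final call are accurate to $k+\varepsilon/(16n)$. Assume this event. Each call with $C=C_y$ is then faithful to the objective with $\omega_\ell=\one[s_{\ell+1}=y]$ and all other $\omega_h=0$. The final call is faithful to $\omega_h=r_h$, so Lemma~\ref{lem:back} gives $b(f)=0$. The episode count follows from the choice of $N$.

\textbf{Good states.} Let $\theta=8n\eta_1=\varepsilon/(2nH)$. Proceeding layer by layer, define for $y\in S\cap\Obs_h$
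\[
\mu(y)=\max_g\Pr\nolimits_g[s_1,\dots,s_{h-1}\text{ are good and }s_h=y],
\]
where $g$ ranges over all deterministic policies. Call $y$ \emph{good} if $\mu(y)\ge\theta$. We will show that
\begin{equation}\label{eq:cover}
\bar d(y)\ge\mu(y)/2\qquad\text{for every good }y.
\end{equation}

\textbf{One faithful call.} Suppose \eqref{eq:cover} holds in layers $1,\dots,\ell$. Consider a faithful call with last layer $\ell$, threshold $\eta$ and output $f$. Let $W(s)=Q(s,f(s))\ge0$, with $W=0$ after layer $\ell$. The expected objective of $f$ is then $\E W(s_1)$.

Run any deterministic policy $g$. Let $\sigma$ be the first $h\le\ell$ for which $s_h$ is not good, or $\ell+1$ if there is none. Then
\[
\sum_{h<\sigma}\omega_h-W(s_1)\le\sum_{h<\sigma}\big(\omega_h+W(s_{h+1})-W(s_h)\big),
\]
because the two sides differ by $W(s_\sigma)\ge0$. The event $h<\sigma$ is determined by $s_1,\dots,s_h$, so the right side has expectation
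\[
\sum_{h\le\ell}\ \sum_{\text{good }y\in\Obs_h}\Pr\nolimits_g[s_h=y,\ h<\sigma]\,\big(Q(y,g(y))-W(y)\big).
\]
Each probability is at most $\mu(y)\le2\bar d(y)$. By Lemma~\ref{lem:back}, each term is therefore at most $4\eta$. Hence
\begin{equation}\label{eq:call}
\E W(s_1)\ge\E_g\Big[\sum_{h<\sigma}\omega_h\Big]-4\eta|S|.
\end{equation}

\textbf{Induction.} In layer $1$ we have $\bar d=\mu=\rho$. Let $y$ be a good state in layer $\ell+1$. Apply \eqref{eq:call} to the call with $C=C_y$, taking $g$ to attain $\mu(y)$. The output of that call belongs to $\Psi_y$, so
\[
\bar d(y)\ge\mu(y)-4\eta_1n=\mu(y)-\theta/2\ge\mu(y)/2.
\]
This proves \eqref{eq:cover}.

\textbf{The final call.} Let $g$ be optimal in $M$. The probability that it meets a state that is not good is at most $\sum_{y\text{ not good}}\mu(y)\le n\theta$. By \eqref{eq:call},
\[
V(f)\ge V^*-Hn\theta-4\eta_2|S|\ge V^*-8k|S|-\varepsilon.\qedhere
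\]
\end{proof}

\subsection{Proofs for Lucid}\label{app:lucid}

\subsubsection{Lemma~\ref{lem:truth}}

\begin{proof}
Under $m^*$ we have $y_h=s_h$ in every episode. So $F_y$ is an average of $N$ terms in $[-1,1]$ with conditional mean zero. For either sign, $\pm G_y-\zeta P_y$ is an average of the terms
\[
\one[s_h=y]\big(\pm(R(y,f(y))-\tilde r_h)-\zeta\big)\in[-2,1].
\]
These have conditional mean at most zero, by the state budget and the identity $\E[r_h\mid\mathcal F,s_h=y]=R(y,f(y))$. Each of the $4nK$ one-sided bounds thus fails with probability at most $\exp(-2N\tau^2/9)\le p/(4nK)$.
\end{proof}

\subsubsection{Lemma~\ref{lem:predict}}

\begin{proof}
Let $v:\Obs\to[0,H]$ be the value function of $f$ in the MDP of $m$. For one log, put $v_1'=V_m(f)$ and
\[
v_h'=\sum_{y\in\Obs_h}T_m(y\mid y_{h-1},f(y_{h-1}))\,v(y)\qquad(2\le h\le H),
\]
with $v_{H+1}'=0$. The Bellman equation reads $R_m(y_h,f(y_h))=v(y_h)-v_{h+1}'$. Summing over $h$ gives
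\[
V_m(f)-\sum_h\tilde r_h=\sum_h\big(R_m(y_h,f(y_h))-\tilde r_h\big)-\sum_h\big(v(y_h)-v_h'\big).
\]
Averaged over the batch, the right side equals $\sum_yG_y-\sum_yv(y)F_y$. Since $\sum_yP_y=H$, its absolute value is at most $\zeta H+n\xi+nH\xi$.
\end{proof}

\subsubsection{Lemma~\ref{lem:rounds}}

\begin{proof}
In each round that does not return, pick one violated inequality. It has the form $|F_y|>\alpha$ or $|G_y|>\zeta P_y+\alpha$. Call the round \emph{linear} if the inequality is of the first form, or if $\zeta\le\tau$.

\textbf{A common summary.} Associate with a batch of $f$ the numbers
\[
z_{x,y,a}=\Eh\,\one[x_h=x]\cdot\one[f(y)=a],\qquad z_x=\Eh\big[\one[x_h=x]\,\tilde r_h\big],
\]
for $h\le H$, $x,y\in\Obs_h$ and $a\in A$. Padded with zeros, they form a vector $z\in[0,1]^D$ that does not depend on any explanation. For $y\in\Obs_h$ we have
\begin{align*}
F_y&=\sum_{x\in\phi^{-1}(y)}\sum_az_{x,y,a}-\sum_{x\in\Obs_{h-1}}\sum_aT_m(y\mid\phi(x),a)\,z_{x,\phi(x),a}&&(h\ge2),\\
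F_y&=\sum_{x\in\Obs_1}\sum_a\big(\one[\phi(x)=y]-\rho_m(y)\big)z_{x,y,a}&&(h=1),\\
G_y&=\sum_{x\in\phi^{-1}(y)}\Big(\sum_aR_m(y,a)\,z_{x,y,a}-z_x\Big).
\end{align*}
Each error therefore equals $\langle w,z\rangle$ for a vector $w\in[-1,1]^D$ that does not depend on the batch or on its policy.

\textbf{There are fewer than $L$ linear rounds.} Suppose there are $L$ of them. Let $z^1,\dots,z^L$ be their summaries and $w^1,\dots,w^L$ the vectors of their violated inequalities. Each chosen explanation $\tau$-fits all earlier batches. If its violated inequality concerns rewards, then $\zeta P_y\le\tau$ on every batch. Thus
\[
|\langle w^t,z^i\rangle|\le2\tau\quad(i<t),\qquad|\langle w^t,z^t\rangle|>\alpha .
\]
Define $\Sigma_t=(4\tau^2/D)I+\sum_{i<t}z^i(z^i)^\top$. Then $(w^t)^\top\Sigma_tw^t\le4\tau^2t\le\alpha^2$. By Cauchy--Schwarz, $(z^t)^\top\Sigma_t^{-1}z^t>1$, and the matrix determinant lemma gives $\det\Sigma_{t+1}>2\det\Sigma_t$.

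On the other hand, $\operatorname{tr}\Sigma_{L+1}\le4\tau^2+LD$. The inequality of arithmetic and geometric means now yields
\[
2^L<\frac{\det\Sigma_{L+1}}{\det\Sigma_1}\le\Big(1+\frac{LD}{4\tau^2}\Big)^D=\Big(1+\frac{L^2D}{\alpha^2}\Big)^D,
\]
which contradicts the definition of $L$. This proves the lemma when $\zeta\le\tau$.

\textbf{The other rounds.} Each remaining failed round violates a reward inequality at some $y$. Label it by $y$, $C=\phi^{-1}(y)$, $a=f(y)$ and the sign of $G_y$. The set $C$ is nonempty, so it contains $y$. There are thus at most $2n^{c+1}|A|$ labels.

Consider such a round with positive sign and explanation $m$. On its batch put $P=\Eh\,\one[x_h\in C]\le1$ and $Y=\Eh[\one[x_h\in C]\,\tilde r_h]$. The explanation $m'$ of any later round with the same label $\tau$-fits this batch. Therefore
\[
R_m(y,a)P-Y>\zeta P+\alpha,\qquad R_{m'}(y,a)P-Y\le\zeta P+\tau .
\]
Since $\tau\le\alpha/2$, subtracting gives $R_{m'}(y,a)<R_m(y,a)-\alpha/2$. Mean rewards lie in $[0,1]$, so the label occurs at most $1+2/\alpha\le3/\alpha$ times. The negative sign is symmetric.

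In total at most $L-1+6n^{c+1}|A|/\alpha$ rounds fail, and at most one more batch is collected.
\end{proof}

\subsubsection{Theorem~\ref{thm:lucid} and Corollary~\ref{cor:honest}}

\begin{proof}
Assume the event of Lemma~\ref{lem:truth}. Then $m^*$ is always feasible, and by Lemma~\ref{lem:rounds} the algorithm returns after at most $KN$ episodes. Substituting $K$ and $N$ gives the stated episode counts.

Let $(m,f)$ be the final pair. On the last batch $m$ $\alpha$-fits and $m^*$ $\tau$-fits. Two applications of Lemma~\ref{lem:predict} give
\[
V(f)\ge V_m(f)-2\zeta H-2nH(\alpha+\tau)\ge V_m(f)-2\zeta H-\varepsilon .
\]
Every pair $(m^*,g)$ was feasible when $(m,f)$ was chosen. Hence, for every deterministic policy $g$,
\begin{equation}\label{eq:oracle}
V(f)-\lambda\|f\|\ge V(g)-\lambda\|g\|-2\zeta H-\varepsilon .
\end{equation}

First let $g$ agree with $f$ on $S$ and play $a_0$ elsewhere. Then $V(g)=V(f)$ and $\|f\|-\|g\|=b(f)$, so $\lambda\,b(f)\le2\zeta H+\varepsilon$. Next let $g$ be optimal on $S$ and play $a_0$ elsewhere. Then $\|g\|\le|S|$, so $\Loss(f)\le\lambda|S|+2\zeta H+\varepsilon$. This proves the theorem.

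For the corollary take $c=n$, $\zeta=0$, accuracy $\varepsilon'=\varepsilon/(3n)$ and $\lambda=2\varepsilon'$. The integer $b(f)$ is then at most $1/2$, and $\Loss(f)\le(2n+1)\varepsilon'\le\varepsilon$.
\end{proof}

\subsection{Proof for Large Observation Spaces}\label{app:large}

\subsubsection{Corollary~\ref{cor:large}}

\begin{proof}
\textbf{The procedure.} Let $X$ be the set of observations logged so far. An \emph{epoch} runs Totem or Lucid, with accuracy $\varepsilon/2$, on the space $X\cup\{\bot_1,\dots,\bot_H\}$, where $\bot_h$ is a new symbol in layer $h$. Policies play $a_0$ outside $X$.

Each requested episode is run $B$ times. Afterwards one of the $B$ logs is chosen uniformly at random and passed to the algorithm. The output policy is run $B$ more times before it is accepted. Whenever a log contains an observation outside $X$, we enlarge $X$ and start a new epoch at once. There are at most $J=(c+1)|S|+1$ epochs, each on a space of size at most $(c+2)|S|$.

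\textbf{Exits are rarely passed on.} Fix an epoch, and call an episode an \emph{exit} if its true trajectory leaves $X$. The first state outside $X$ is logged untriggered with conditional probability at least $1/2$, which ends the epoch. So the expected number of exits in the epoch is at most $2$. The probability that an exit is passed to the algorithm is therefore at most $2/B$.

\textbf{A finite instance.} Let $M_X$ follow $M$ until the trajectory leaves $X$, and from then on move through the symbols $\bot_h$ with reward $1$. It has at most $|S|+H\le2|S|$ states. We define an attack on $M_X$ as follows.

Given a trajectory, the attack samples a corresponding trajectory of $M$ from the conditional distribution. It inserts this at a uniformly random position among $B-1$ fresh episodes and simulates the real adversary on all $B$. It keeps the edits made to the given trajectory before any exit, except that triggered observations outside $X$ are replaced by the true states. Once the simulated epoch has ended, it makes no edits in later episodes.

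This attack has at most $c$ triggers. The rate condition holds given the whole true trajectory, so the attack has state budget $2\beta$ and episode budget $2\beta H$. Its logs can be coupled with those passed to the algorithm until an exit is passed or the epoch ends.

\textbf{Conclusion.} Run the algorithm with failure probability $p/(3J)$. Except with probability $p/(3J)+2/B$, any output $f$ of the epoch satisfies its guarantee in $M_X$. The observations that are not states of $M_X$ are exactly those in $X\setminus S$, so the bound on $b(f)$ carries over to $M$.

An optimal policy of $M$, restricted to $S\cap X$, has value at least $V^*$ in $M_X$ and at most $|S|$ non-fallback entries. Compare $f$ with this policy, using Theorem~\ref{thm:totem} or \eqref{eq:oracle}. This gives the claimed lower bound on return for the value of $f$ in $M_X$, with $\varepsilon/2$ to spare. The value of $f$ in $M$ is smaller by at most $H\Pr_f[\text{exit}]$. If that quantity exceeds $\varepsilon/2$, then $f$ is accepted with probability at most $(1-\varepsilon/(4H))^B$. A union bound over the epochs, with $B=O(J/p+(H/\varepsilon)\log(J/p))$, completes the proof.
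\end{proof}

\subsection{Proofs of the Lower Bounds}\label{app:lower}

\subsubsection{Theorem~\ref{thm:tight}}

\begin{proof}
\textbf{The clean MDP.} Take an integer $u\ge1$ and a number $q>0$ with $uq\le1/2$. Each layer of $\Obs$ has one \emph{hub}, $u$ \emph{rare} observations and $u+1$ spare observations, so $n=2(u+1)H$. In $M_0$ the state at each step is drawn independently of the past. Each rare observation has probability $q$ and the hub has probability $1-uq$. The reward is $1$ for playing $a^+$ at a rare observation and $0$ otherwise.

Let $\pi$ be the learner's output on $M_0$, and let $\kappa$ be the average of $\E\,\pi(a^+\mid x)$ over all rare $x$. Then
\begin{equation}\label{eq:clean}
\E[\Loss]=(1-\kappa)\,quH\qquad\text{on }M_0 .
\end{equation}

\textbf{Attacking a layer.} Choose a rare observation $x$ in the layer. Remove it from the state space and give its probability to the hub. Set $\delta(\text{hub})=x$, and let $\delta$ send all states other than attacked hubs to spare observations.

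When the hub is visited, the adversary intervenes with probability $q/(1-uq+q)\le2q$. It logs $x$, draws $\tilde a$ from the current policy at $x$, and logs the reward $\one[\tilde a=a^+]$. Whichever layers are attacked in this way, the log has the same distribution as a trajectory of $M_0$. So the learner's output has the same distribution as on $M_0$. At least $uH\ge n/4$ states remain.

\textbf{Part (a).} Take $q=\zeta/2$ and $u=\lceil4\Delta/(\zeta H)\rceil\le5\Delta/(\zeta H)$. Then $uq\le5\Delta/(2H)\le1/2$ and $quH\ge2\Delta$. By \eqref{eq:clean}, an expected loss of at most $\Delta$ forces $\kappa\ge1/2$.

Attack every layer, choosing each $x$ uniformly at random. Each resulting attack has rate and state budget $2q=\zeta$, and its MDP has $|S|=uH$. On average over the choices,
\[
\E[\ASR]\ge\frac{\kappa H}{uH}\ge\frac{\zeta H}{10\Delta},
\]
so some fixed choice achieves this bound.

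\textbf{Part (b).} Take $q=\min\{k,1/(2u)\}$. For each rare $x$, consider the attack that uses $x$ and leaves all other layers alone. It has episode budget $q\le k$. By hypothesis $\pi(a^+\mid x)=0$ with probability at least $1/2$. This holds for every rare $x$, so $\kappa\le1/2$. Since $M_0$ has $|S|\le2uH$, equation \eqref{eq:clean} gives
\[
\E[\Loss]\ge\frac{quH}2\ge\frac14\min\{k|S|,H\}.\qedhere
\]
\end{proof}

\subsubsection{Theorem~\ref{thm:many}}

The adversary hides all small gains, so that only a policy which is already good receives any signal. Lower bounds for misspecified models use the same principle \citep{du}.

\begin{proof}
\textbf{The instances.} Split the horizon into $H/2$ blocks of two layers. Independently of the past, a block starts at a \emph{bypass} state with probability $1/2$, and otherwise at a uniformly random \emph{context} $i\in\{1,\dots,c\}$. Its second layer has a \emph{goal} and leaves $(i,a)$ for $i\le c$ and $a\in A$. Thus $n=(H/2)(c+2+c|A|)\le Hc|A|$.

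The goal pays $1$ and all other states pay $0$. The bypass always leads to the goal. In a reference MDP $M_0$, action $a$ at context $i$ leads to the leaf $(i,a)$.

Draw independent uniform keys $a^*_{j,i}\in A$ for each block $j$ and context $i$. In the true MDP, playing the key leads to the goal instead. The $c$ leaves $(i,a^*_{j,i})$ are then not states, and they serve as the triggered versions of the goal of block $j$. For a policy $\pi$ let
\[
\nu_j(\pi)=\frac1c\sum_{i=1}^c\pi(a^*_{j,i}\mid\text{context $i$ of block $j$}).
\]
Then $\Loss(\pi)=\sum_j(1-\nu_j(\pi))/2$. Call $\pi$ \emph{poor} if $\nu_j(\pi)\le\zeta$ for all $j$. Since $\zeta\le1/2$, a poor policy has loss at least $H/8$.

\textbf{The attack.} If the current policy is not poor, the adversary makes no edits. If it is poor, each arrival at the goal from a context $i$ is logged as the leaf $(i,a^*_{j,i})$, with reward $0$ and an action drawn from the policy at that leaf. Given that the goal is visited, this happens with probability $\nu_j/(1+\nu_j)\le\zeta$. The state budget is therefore respected. The log of a poor policy is distributed exactly as its trajectory in $M_0$.

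\textbf{Few episodes reveal nothing.} Suppose the learner uses at most $N_0$ episodes, and run it on $M_0$. The at most $N_0+1$ policies that it plays or outputs are independent of the keys. For any fixed policy, $c\nu_j$ is a sum of $c$ independent variables in $[0,1]$ with total mean $c/|A|\le\zeta c$. The Chernoff bound gives
\[
\Pr[\nu_j>\zeta]\le\Big(\frac e{\zeta|A|}\Big)^{\zeta c}.
\]
By a union bound, all these policies are poor with probability at least
\[
1-(N_0+1)\,\frac H2\Big(\frac e{\zeta|A|}\Big)^{\zeta c}\ge\frac12 .
\]
The attacked run can be coupled with the run on $M_0$ until the first policy that is not poor. So the attacked learner outputs a poor policy with probability at least $1/2$. Averaging over the keys gives one fixed instance on which this holds.
\end{proof}

\end{document}
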